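# The Limit of Borrowing From the Future: The Exact Cost of Double Sampling for Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellman residual minimization needs two independent successors of each state, and a trajectory provides one. Borrowing from the future (BFF) uses smoothness of the dynamics to imitate the second. We determine how much smoothness can give to any method. For a controlled diffusion with $L$-Lipschitz drift and time step $\epsilon$, the minimax error in the squared Bellman residual is $(1+o(1))L\epsilon^2\mathcal E$, where $\mathcal E$ is the Dirichlet energy of the candidate value function. This holds for all trajectory lengths between a fixed power of $1/\epsilon$ and a stretched exponential in the size of the problem. A centered, action-matched version of BFF attains this error, including the constant, for both $Q$-evaluation and $Q$-control. The lower bound applies to all estimators, even when the noise is known and isotropic and the dynamics mix in polynomial time. In particular, no method with polynomial sample complexity has order higher than two.

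## 1 Introduction

**Background.** Bellman residual minimization (BRM) replaces a fixed-point iteration by an optimization problem, which makes it attractive with nonlinear function approximation [2]. Its loss is the square of a conditional expectation, so the usual unbiased estimate needs two transitions from the same state. Without further structure, this double sampling problem cannot be avoided [7, 13].

Zhu and Ying [15] observed that dynamics with a small time step $\epsilon$ do have useful structure. Consecutive increments have nearly the same law, so the next increment can stand in for the missing one. Their BFF algorithm has bias $O(\epsilon^2)$ for prediction. Zhu, Izzo and Ying [14] extended it to control, with a bound that is first order in $\epsilon$ and depends on how the drift varies with the action.

These results leave open whether smoothness removes the double sampling problem or only reduces it. One might hope to cancel further orders of the bias with a longer look-ahead, as multistep schemes do in numerical analysis. The question matters most in the continuous-time scaling $\gamma=e^{-\epsilon}$, where the loss itself is of order $\epsilon^2$.

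**Contributions.** We answer this question with a sharp constant.

1. We modify BFF so that its bias is second order for control, and we compute the leading term (Lemma 3.1). This term does not involve the variation of the drift over actions or the smoothness of the policy. The value function need only be Lipschitz.
2. We prove that no estimator improves on this bias by any constant factor in the worst case, unless the trajectory has stretched-exponential length (Theorem 3.2).
3. In the continuous-time scaling, we show that such a length is needed even to minimize the residual approximately over one linear feature (Corollary 3.4).

## 2 Models and key ideas

### 2.1 Continuous state space

The state space $\mathbb S$ is a flat torus of dimension $d$ with arbitrary side lengths, and the action space is finite. The action $a_m\sim\pi(\cdot|s_m)$ is held for time $\epsilon$:
$$ds(t)=\mu(s(t),a_m)\,dt+\sigma\,dW_t,\qquad m\epsilon\le t<(m+1)\epsilon,\qquad s_m=s(m\epsilon).\tag{1}$$
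Write $\Delta s_m=s_{m+1}-s_m$. We observe $n$ steps of the stationary chain, whose invariant law is $\rho$.

For a candidate $Q(s,a;\theta)$, let $V(s;\theta)$ be its average under the target policy ($Q$-evaluation) or its maximum over actions ($Q$-control). Suppressing $\theta$, define
$$j(s,a,s')=r(s',s,a)+\gamma V(s')-Q(s,a),\qquad \delta(s,a)=\mathbb E[j\mid s,a],\qquad J=\mathbb E_\rho\,\delta^2 .$$
The natural unit for errors in $J$ is the Dirichlet energy
$$\mathcal E=\sigma^2\,\mathbb E\,|\nabla_{s'}j(s_m,a_m,s_{m+1})|^2 .$$
For example, sample-cloning estimates $\delta^2$ by $j^2$, and for smooth $j$ its bias is $\epsilon\mathcal E$ to leading order.

**The problem class.** Fix $\sigma,L>0$. One parameter $K$ bounds every other measure of difficulty. The class $\mathcal P(K)$ consists of the problems satisfying the following conditions.

- **(A1)** $\|\nabla_s\mu\|\le L$ in operator norm.
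- **(A2)** The quantities $d$, $|\mu|$, $\|\nabla_s^2\mu\|$, $|j|$ and the Lipschitz constant of $j$ in $s'$ are at most $K$. Also $\pi(a|s)\ge1/K$ and $\mathcal E\ge 1/K$.
- **(A3)** From every initial state, the law of $s_m$ is within $2e^{-m\epsilon/K}$ of $\rho$ in total variation.

An estimator may use everything except the drift $\mu$.

**Centered BFF.** We make two changes to BFF. The increment is borrowed from the next step at which the same action is taken. In addition, a control variate confines the borrowing to the part of $j$ that needs it.

> **Algorithm 1 (centered BFF).** For $0\le m<\lfloor n/2\rfloor$:
> 1. Let $\nu$ be the first index after $m$ with $a_\nu=a_m$.
> 2. Set $j^0=j(s_m,a_m,s_m)$, $\ j^1=j(s_m,a_m,s_{m+1})$, $\ j^2=j(s_m,a_m,s_m+\Delta s_\nu)$. If $\Delta s_\nu$ is not observed, set $j^2=j^0$.
> 3. Set $\hat F_m=j^1j^2+j^0(j^1-j^2)$.
>
> Return the average $\hat J$ of the $\hat F_m$. For training, use $\nabla_\theta\hat F_m$ as the stochastic gradient.

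The algorithm does not use $\sigma$, $L$, $K$ or the behavior policy.

**Why second order is the limit.** Start a Brownian motion at $0$ and give it drift $+1$ or $-1$ according to a hidden fair coin. The resulting path has the same law as the diffusion with drift $\tanh y$ [3, 12]. The two descriptions have different values of $\mu^2$, but both have $\mu^2+\mu'=1$. A single passage thus reveals $\mu^2+\sigma^2\mu'$, whereas the Bellman residual needs $\mu^2$. The difference is exactly the bias of Algorithm 1.

This example is not yet a lower bound, because it is transient and its slopes only range over $[0,1]$. Our construction widens the range to almost $[-L,L]$. It switches the hidden variable on and off with exponentially small effect on the law of the path, although every coordinate is noisy. It then repeats the experiment inside an ergodic system, with a fresh hidden variable each time.

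### 2.2 Related work

Sutton and Barto [13, §11.6] showed that the Bellman error is not determined by data when states are aliased; see also [5]. Duan, Jin and Li [7] proved an excess risk bound $\Omega(\min\{1,\sqrt S/n\})$ for $S$ unstructured states and independent transitions. Such examples do not address a diffusion, where the path supplies many transitions from almost the same state. Our final step, hiding random parameters behind labels that never repeat, is the standard device of [7, 11].

Minimax formulations [1, 6] avoid double sampling by assuming a second function class that represents the Bellman backup. Projected Bellman equations are well behaved for elliptic diffusions [9, 10]. Those methods do not estimate $J$, so our lower bound does not conflict with them.

Diffusions with the same bridges are related by Doob transforms [3, 8], and this is the mechanism behind the example above. We also use the conformal invariance of planar Brownian motion. To our knowledge, the stationary construction and the resulting lower bound are new.

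## 3 Theoretical results

### 3.1 Bias at each step

In this subsection, $O(\cdot)$ hides a factor $C(\sigma,L)K^{C}$ with an absolute exponent.

**Lemma 3.1.** *Let $g(s,a)=\mathbb E\,\nabla_{s'}j(s,a,s+\sigma\sqrt\epsilon Z)$ with $Z\sim N(0,I)$. Under (A1) and (A2), on an infinite stationary trajectory,*
$$\mathbb E\hat F_m=J+\sigma^2\epsilon^2\,\mathbb E_\rho\big[g^\top(\nabla_s\mu)\,g\big]+O(\epsilon^{5/2}).\tag{2}$$
*Consequently $|\mathbb E\hat F_m-J|\le L\epsilon^2\mathcal E+O(\epsilon^{5/2})$.*

The proof is in Appendix A and does not use the lower bound on $\mathcal E$. Since $\hat F_m$ is a quadratic form in $j$, polarization shows that $\nabla_\theta\hat F_m$ also has bias $O(\epsilon^2)$ when $\nabla_\theta j$ is bounded and Lipschitz in $s'$.

The analyses in [14, 15] treat consecutive increments as conditionally independent. This fails when the drift depends on the state, and the leading term in (2) is the resulting correlation. It need not vanish when $\delta\equiv0$.

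### 3.2 Error over the whole trajectory

**Theorem 3.2.** *There are absolute constants $c_0,C_0>0$ with the following property. For all $\sigma,L,\eta>0$ there is $K_0$ such that, whenever $K\ge K_0$ and $\epsilon\le K^{-C_0}$:*

*(a) If $n\ge\epsilon^{-6}$, Algorithm 1 satisfies $\mathbb E|\hat J-J|\le(L+\eta)\epsilon^2\mathcal E$ for every problem in $\mathcal P(K)$.*

*(b) If $n\epsilon\le\exp(K^{c_0})$, every estimator satisfies $\mathbb E|\hat J-J|\ge(L-\eta)\epsilon^2\mathcal E$ for some problem in $\mathcal P(K)$.*

*Part (b) holds with a single action, a smooth value function and any prescribed $\gamma\in[1/2,1)$. It holds even if the continuous path on $[0,n\epsilon]$ is observed.*

Thus smoothness reduces the bias of sample-cloning by the factor $L\epsilon$, and no method does better in the worst case. In particular, for fixed $p,q>0$, no estimator achieves error $K^p\epsilon^{2+q}$ from $(K/\epsilon)^p$ samples. To see this, apply (b) with $\epsilon$ a sufficiently high power of $1/K$.

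Part (b) rests on the following statement about diffusions.

**Theorem 3.3 (short version).** *In every large dimension $d$ there are smooth drifts $\mu_0$ and $\{\mu_\xi\}$, with unit noise, Lipschitz constant close to $1$ and mixing time polynomial in $d$, having two properties. First, for random $\xi$, a stationary path of length $e^{cd}$ under $\mu_\xi$ is within $e^{-cd}$ in total variation of one under $\mu_0$. Second, for a fixed smooth $V$, the mean square of $(\mu_\xi-\mu_0)\cdot\nabla V$ is at least nearly twice that of $|\nabla V|$.*

Appendix B contains the precise version and its proof. The same construction obstructs minimization.

**Corollary 3.4.** *Let $\gamma=e^{-\epsilon}$, with $K,\epsilon,n$ as in Theorem 3.2(b). There are a reward and a family $Q(\cdot\,;\theta)=\theta V$, $\theta\in[0,1]$, with the following property. For every estimator $\hat\theta$, some drift satisfying (A1)–(A3) at $\theta=1$ has*
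$$\mathbb EJ(\hat\theta)-\min_\theta J(\theta)\ge c\,\max\{J(0),\ \epsilon^2/K\},$$
*where $c>0$ depends only on $L$.*

The excess loss is therefore a fixed fraction of the loss of the zero function. With two independent successors of each state, the three coefficients of $J(\theta)$ have unbiased estimates. In that case $n=\epsilon^{-6}$ steps give excess loss $O(K^C\epsilon^{5/2})$. The separation between one and two samples thus persists for smooth, elliptic, polynomially mixing dynamics.

## 4 Conclusion

For smooth dynamics, the cost of having only one trajectory is $L\epsilon^2\mathcal E$, and a simple form of borrowing attains it. Higher accuracy requires further structure or a very long trajectory.

We have not optimized the exponents; the proof gives $c_0=1/54$. The lower bound concerns the sampled diffusion (1). We do not claim it for an Euler chain with exactly Gaussian noise of known variance, where the second moment of one increment reveals $|\mu|^2$.

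## Appendices

## A Proof of Lemma 3.1 and Theorem 3.2(a)

We use $O(\cdot)$ as in Section 3.1 and lift paths to $\mathbb R^d$.

**Proof of Lemma 3.1.** Condition on $(s_m,a_m)=(s,a)$, and put $f=j(s,a,\cdot)-j^0$ and $\mu=\mu(\cdot,a)$. Let
$$D_t^x=\sigma W_t+\int_0^t\mu(x+D^x_{t'})\,dt',\qquad U(x)=\mathbb Ef(s+D^x_\epsilon).$$
Then $\delta=j^0+U(s)$ and
$$\hat F_m=(j^0)^2+2j^0f(s_{m+1})+f(s_{m+1})f(s+\Delta s_\nu).$$
The strong Markov property at $\nu$ gives
$$\mathbb E\hat F_m-\delta^2=\mathbb E\big[f(s_{m+1})\,(U(s_\nu)-U(s))\big].\tag{A.1}$$

We expand $U$. Gronwall's inequality gives $|D^x_t-D^s_t|\le(e^{Lt}-1)|x-s|$. By Taylor's theorem, $D^x_\epsilon-D_\epsilon^s$ therefore equals $h:=\epsilon\nabla\mu(s)(x-s)$ up to a remainder of expected size $O(\epsilon(|x-s|^2+\epsilon))$. Since $D^s_\epsilon$ has a density,
$$\mathbb Ef(s+D^s_\epsilon+h)-U(s)=\int_0^1h\cdot\mathbb E\nabla f(s+D_\epsilon^s+th)\,dt .$$
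By Girsanov's theorem and Pinsker's inequality, the law of $D^s_\epsilon+th$ is within $O(\sqrt\epsilon+|h|/\sqrt\epsilon)$ of that of $\sigma\sqrt\epsilon Z$ in total variation. As $|\nabla f|\le K$, we obtain
$$U(x)-U(s)=\epsilon\,g^\top\nabla\mu(s)(x-s)+O\big(\epsilon(|x-s|^2+\epsilon)\big).\tag{A.2}$$

Given the path up to $s_{m+1}$, the waiting time $\nu-m$ is dominated by a geometric variable of mean $K$. By optional stopping, $s_\nu-s_{m+1}$ has conditional mean $O(\epsilon)$ and conditional second moment $O(\epsilon)$. Also $|f(s_{m+1})|\le K|\Delta s_m|$. Substituting (A.2) into (A.1) gives
$$\mathbb E\hat F_m-\delta^2=\epsilon\,g^\top\nabla\mu(s)\,\mathbb E[f(s_{m+1})\Delta s_m]+O(\epsilon^{5/2}).$$
Now $\Delta s_m=\sigma\sqrt\epsilon Z+O(\epsilon)$, so Gaussian integration by parts gives
$$\mathbb E[f(s_{m+1})\Delta s_m]=\sigma^2\epsilon g+O(\epsilon^{3/2}).$$
Averaging over $(s,a)$ proves (2). Jensen's inequality and the total variation bound with $h=0$ give $\sigma^2\mathbb E_\rho|g|^2\le\mathcal E+O(\sqrt\epsilon)$, which proves the last claim. ∎

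**Proof of Theorem 3.2(a).** Each $\hat F_m$ is bounded by $3K^2$. It differs from its infinite-trajectory version with probability at most $(1-1/K)^{n/2-2}$.

Except with probability $(1-1/K)^{l/2-2}$, that version is determined by the trajectory up to step $m+l/2$. By (A3), its covariance with $\hat F_{m+l}$ is $O(e^{-l\epsilon/(2K)})$. Summing over $l$ and using Lemma 3.1,
$$\mathbb E|\hat J-J|\le L\epsilon^2\mathcal E+O\big(\epsilon^{5/2}+(n\epsilon)^{-1/2}\big).$$
Since $n\ge\epsilon^{-6}$ and $\mathcal E\ge1/K$, the remainder is at most $\eta\epsilon^2\mathcal E$ when $C_0$ and $K_0$ are large. ∎

## B Extension and proof of Theorem 3.3

Here $\sigma=1$, there is one action, and $\eta\in(0,0.1)$ is fixed. Positive constants $c,C$ depend only on $\eta$ and may change from line to line. Exponents of $k$ are absolute. For a large integer $k$, put
$$Y=k^3,\qquad H=16Y^2,\qquad N=k^{10},\qquad M=N^2,\qquad T_{\rm mix}=(HM)^2 .$$
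We write $\mathbb E_0,\mathbb E_\xi$ for stationary expectations and $\operatorname{avg}$ for the uniform average over $\xi$.

**Theorem B.1.** *For all large $k$, there are a torus of dimension $k+4$, a smooth drift $\mu_0$, a finite family of smooth drifts $\mu_\xi$ and a smooth function $V$ such that:*

1. *Each drift satisfies $\|\nabla\mu\|\le1+5\eta$ and $|\mu|+\|\nabla^2\mu\|\le CM$. From any state, its law at time $t$ is within $2e^{-ct/T_{\rm mix}}$ of equilibrium.*
2. *The stationary path laws on $[0,e^{ck}]$ satisfy $\|\operatorname{avg}P_\xi-P_0\|_{TV}\le e^{-ck}$.*
3. *The function $V$ and its derivatives up to order four are bounded by $C$. For each drift, $|\mu\cdot\nabla V|\le C$, $\ \rho(\operatorname{supp}V)\le C/T_{\rm mix}$ and $\mathbb E|\nabla V|^2\ge c/T_{\rm mix}$.*
4. *With $f_\xi=(\mu_\xi-\mu_0)\cdot\nabla V$ and $\mathcal D=\mathbb E_0|\nabla V|^2$, we have $\operatorname{avg}\mathbb E_\xi f_\xi^2\ge(2-11\eta)\mathcal D$.*

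### B.1 A mixture of contracting drifts that expands

On the strip $|\operatorname{Im}\zeta|\le1$, define the holomorphic functions
$$B(\zeta)=(1+e^{-\eta\zeta})^{-1/\eta},\qquad \alpha=\frac{B'}{B}=\frac1{1+e^{\eta\zeta}},\qquad \Gamma(\zeta)=\int_{-\infty}^\zeta B^2 .$$
They satisfy $|B|\le\min\{1,e^{\operatorname{Re}\zeta}\}$ and $|\alpha|\le1$. On the real line, $\alpha'=-\eta\alpha(1-\alpha)$. It follows that
$$\Big(\frac{B^2}{2\alpha+\eta}\Big)'\le B^2\le\Big(\frac{B^2}{2\alpha}\Big)'.$$
Integrating from $-\infty$ gives
$$2\alpha\le B^2/\Gamma\le2\alpha+\eta.\tag{B.1}$$

Let $\Lambda=\eta\mathbb Z\cap[-R,R]$, where $R\in\eta\mathbb N$, and set
$$S^\circ_\lambda(\tau,y)=\lambda B(\tau)y-\tfrac12\lambda^2\Gamma(\tau),\qquad p^\circ_\lambda=\frac{e^{S^\circ_\lambda}}{\sum_{\lambda'\in\Lambda}e^{S^\circ_{\lambda'}}} .$$
The drift $-\alpha y+\lambda B$ has slope $-\alpha$ in $y$. Its average under $p^\circ$ has slope
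$$\beta(\tau,y)=-\alpha+B^2\operatorname{Var}_{p^\circ}(\lambda).$$

**Lemma B.2.** *We have $-1\le\beta\le1+4\eta$. One can fix $\tau_0\le-10$ and $R$, depending only on $\eta$, so that $\alpha\ge1-\eta$ and $\beta\ge1-7\eta$ on $\Omega=\{|\tau-\tau_0|\le4,\ |y|\le2\}$.*

*Proof.* Let $X$ have law $p^\circ$. Let $X'$ and $X''$ have densities proportional to $\lambda\mapsto e^{S_\lambda^\circ}$ on $[-R,R+\eta]$ and $[-R-\eta,R]$, respectively.

Rounding $X'$ down to $\eta\mathbb Z$ gives a law whose ratio to $p^\circ$ is decreasing. Rounding $X''$ up gives one whose ratio is increasing. Hence, in stochastic order,
$$X'-\eta\le X\le X''+\eta\le X'+\eta.$$
The quantile coupling then shows $|\operatorname{sd}X-\operatorname{sd}X'|\le\eta$.

Conditioning a Gaussian on an interval does not increase its variance [4], so $\operatorname{sd}X'\le\Gamma^{-1/2}$. By (B.1),
$$\beta\le-\alpha+(\sqrt{2\alpha+\eta}+\eta)^2\le1+4\eta.$$

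Choose $\tau_0$ so that $\alpha\ge1-\eta$ on $\Omega$. As $R\to\infty$, $\operatorname{sd}X'\to\Gamma^{-1/2}$ uniformly on $\Omega$. For large $R$ we therefore have $\beta\ge-\alpha+(\sqrt{2\alpha}-2\eta)^2\ge1-7\eta$ there. ∎

### B.2 Replacing time by a noisy coordinate

The variable $\tau$ must become a coordinate of the state. A fast noisy clock alone would leave polynomially small errors, which a long trajectory could detect. Two more coordinates and a complex structure remove these errors exactly.

Take real coordinates $w$ and $u=(u_1,u_2,y)$. Put
$$\tau=w/M,\qquad \omega=w+\mathrm iu_1,\qquad z=u_2+\mathrm iy.$$
We work in the box $\{|\tau|\le8k,\ |u|\le Y\}$. With $B,\alpha,\Gamma$ evaluated at $\omega/M$, let
$$G=NBz+N^2\Gamma,\qquad c_\lambda=e^{-\mathrm i\lambda/N}-1,\qquad S_\lambda=\operatorname{Re}(c_\lambda G).$$
Define a drift $b$ on $\mathbb C^2=\mathbb R^4$ by
$$b_\omega=M,\qquad b_z=-\alpha z+N(\bar B-B)+N^{-1}\bar B\,|B+\alpha z/N|^2 .$$
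Since $\partial_\omega G=B(B+\alpha z/N)$ and $\partial_zG=NB$, substitution gives
$$b\cdot\nabla G=b_\omega\partial_\omega G+b_z\partial_zG=|\partial_\omega G|^2+|\partial_zG|^2=:q .$$
Because $G$ is holomorphic, $S_\lambda$ is harmonic and $|\nabla S_\lambda|^2=|c_\lambda|^2q$. As $|1+c_\lambda|=1$,
$$(b\cdot\nabla+\tfrac12\Delta)e^{S_\lambda}=(\operatorname{Re}c_\lambda+\tfrac12|c_\lambda|^2)\,q\,e^{S_\lambda}=0 .$$

Set
$$p_\lambda=\frac{e^{S_\lambda}}{\sum_{\lambda'}e^{S_{\lambda'}}},\qquad b_\lambda=b+\nabla S_\lambda,\qquad b_*=\sum_\lambda p_\lambda b_\lambda,\qquad \mathcal L_*=b_*\cdot\nabla+\tfrac12\Delta .$$
Then $b_\lambda-b_*=\nabla\log p_\lambda$. The preceding identity and the chain rule give
$$\mathcal L_*p_\lambda=0,\qquad \mathcal L_*\sqrt{p_\lambda p_{\lambda'}}=-\tfrac18|\nabla(S_\lambda-S_{\lambda'})|^2\sqrt{p_\lambda p_{\lambda'}}.\tag{B.2}$$

We compare this with Section B.1. We have
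$$Nc_\lambda=-\mathrm i\lambda-\lambda^2/(2N)+O(N^{-2}),\qquad |\omega/M-\tau|\le Y/N^2,$$
and each derivative in $\omega$ contributes a factor $1/M$. Hence, in the box and with three derivatives in $(w,u)$,
$$S_\lambda=S^\circ_\lambda(\tau,y)+O(1/k),\qquad b=(M,0,-\alpha(\tau)u_2,-\alpha(\tau)y)+O(1/k).$$
In particular $|\nabla S_\lambda|\le C$, and
$$\nabla b_\lambda=\operatorname{diag}(0,0,-\alpha,-\alpha)+O(1/k),\qquad \nabla b_*=\operatorname{diag}(0,0,-\alpha,\beta)+O(1/k).\tag{B.3}$$
Using also $|B|\le e^\tau$, we have for $\lambda\ne\lambda'$
$$|S_\lambda|+|\nabla S_\lambda|\le e^{-k/2}\quad(\tau\le-k),\qquad |\nabla(S_\lambda-S_{\lambda'})|\ge c\quad(\tau\ge-1).\tag{B.4}$$

### B.3 The ergodic system

The state is $(w,u,x)$, where
$$\tau=w/M\in\mathbb R/20H\mathbb Z,\qquad u\in(\mathbb R/2\pi Y\mathbb Z)^3,\qquad x\in(\mathbb R/4\pi Y\mathbb Z)^k .$$
We use representatives centered at $0$ and call $\tau$ the clock.

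Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. We need three cutoffs.

- Let $v(\tau)=\varphi(\tau/(4H))$. It vanishes on the *rest arc* $I=\{|\tau|\ge8H\}$.
- Let $\chi(u)\in[0,1]$ equal $1$ for $|u|\le3k^2$ and $0$ for $|u|\ge Y$. Taking $\chi$ to be a smooth function of $\log|u|$, we arrange $|u||\nabla\chi|+|u|^2\|\nabla^2\chi\|\le C/\log k$.
- For $\kappa\in\{0,1\}^k$, let $\varphi_\kappa(x)=\prod_l\varphi(x_l/Y-2\pi\kappa_l)$, with arguments taken modulo $4\pi$. These functions have disjoint supports.

The index $\xi$ ranges over all maps $\{0,1\}^k\to\Lambda$. With sines taken coordinatewise and $e_w$ the unit vector in the $w$ direction, define
$$\mu_0=v(\tau)\Big(M,\ -\big(1-\varphi(\tfrac\tau{4k})\big)\sin\tfrac uY,\ -\sin\tfrac xY\Big)+\varphi(\tfrac\tau{4k})\,\chi(u)\,(b_*-Me_w),$$
$$\mu_\xi=\mu_0+\varphi(\tfrac\tau k)\,\chi(u)\sum_\kappa\varphi_\kappa(x)\,\nabla\log p_{\xi(\kappa)} .$$

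Call a state *regular* if $|u|<3k^2$ and every $x_l$ is within $Y$ of $2\pi Y\mathbb Z$. Its *label* is the unique $\kappa$ with $\varphi_\kappa(x)=1$. At a regular state with $|\tau|\le4k$, the $(w,u)$ component of $\mu_0$ is $b_*$, and
$$\mu_\xi-\mu_0=\varphi(\tau/k)\,\nabla\log p_{\xi(\kappa)}.\tag{B.5}$$
Under all these drifts, the clock has noise $dW/M$ and the nonnegative drift $v(\tau)+O(1/M)\mathbf 1_{|\tau|\le8k}$.

**Proof of part 1.** The first term of $\mu_0$ has Jacobian $O(1/Y)$. The remaining terms of either drift equal $\varphi(\tau/(4k))\chi$ times a convex combination of $b_*-Me_w$ and the fields $b_\lambda-Me_w$.

These fields have size at most $|u|+C$ and differ from one another by at most $C$. Derivatives falling on the cutoffs therefore contribute $O(1/\log k)$. Now (B.3) and Lemma B.2 give $\|\nabla\mu\|\le1+5\eta$. The bounds on $\mu$ and $\nabla^2\mu$ follow from the formulas.

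Lift the clock to $\mathbb R$. Its displacement dominates $W_t/M$, so it reaches any prescribed point of the circle by time $T_{\rm mix}$ with probability at least $c$.

Once it reaches the center of $I$, all coordinates are independent Brownian motions until it leaves $I$. Consider any further time in $[T_{\rm mix},2T_{\rm mix}]$. The clock, killed on leaving $I$, then has density at least $c/H$ on the middle half of $I$. The other coordinates have joint density at least half the uniform one. This is a Doeblin condition at time $2T_{\rm mix}$ with constant $c$, and the mixing bound follows. ∎

### B.4 Difference of the path laws

**Proof of part 2.** Let $6k\le T\le e^k$. Run the $\mu_0$ diffusion from a fixed state with $\tau=-3H$. Let $t_i$ be the first time the lifted clock reaches $20Hi-3H$, and define the $i$th *window*
$$\mathcal W_i=[t_i+3H-3k,\ t_i+3H+3k].$$
With $\psi=\varphi(\tau/k)$, put
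$$Z_i(\lambda)=\exp\Big(\int_{\mathcal W_i}\psi\chi\,\nabla\log p_\lambda\cdot dW-\frac12\int_{\mathcal W_i}\psi^2\chi^2|\nabla\log p_\lambda|^2dt\Big).$$
We show that the following properties all hold, except with probability $(i+1)e^{-ck}$.

- **(G1)** For $0\le t\le6H$, the clock at time $t_i+t$ is within $1$ of $20Hi-3H+t$. It then stays above $20Hi+H$ for time $2T$.
- **(G2)** The state is regular throughout $\mathcal W_i$, and so has a constant label $\kappa_i$.
- **(G3)** The label $\kappa_i$ differs from all earlier labels.
- **(G4)** $|\Lambda|^{-1}\sum_\lambda Z_i(\lambda)\ge1-e^{-ck}$.

In each argument, martingales are stopped when an already established property fails. We measure the clock from $20Hi$.

*(G1).* The first assertion is a Gaussian tail bound. For the second, the generator applied to $e^{H-\tau}$ is nonpositive on $[H,4H]$ and at most $e^{-3H}$ beyond. By optional stopping, the probability of returning to $H$ within time $2T$ is at most $e^{1-2H}+2Te^{-3H}$.

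*(G2).* Consider $dX=-\sin(X/Y)dt+dW$, with generator $\mathcal L$, and let $\Psi=\exp(Y(1-\cos(X/Y)))$. Then
$$\mathcal L\Psi=\Big(-\frac12\sin^2\frac XY+\frac1{2Y}\cos\frac XY\Big)\Psi\le-\frac{\Psi}{4Y}+\frac CY .$$
Indeed, the bracket is at most $-1/(4Y)$ unless $\sin^2(X/Y)<2/Y$ and $\cos(X/Y)>0$. In that case $\Psi\le e^2$.

Since $\Psi\le e^{2Y}$, we get $\mathbb E\Psi(X_H)\le C$ from any starting point. At distance $k^2$ or more from $2\pi Y\mathbb Z$, we have $\Psi\ge e^{k/5}$. By optional stopping, $X$ stays within $k^2$ of this lattice during $[H,6H]$, except with probability $e^{-ck}$.

This applies to every $x_l$ until time $t_i+6H$, and to each coordinate of $u$ until the clock reaches $-8k$. At most $12k$ time units then remain before the window ends. During them, the drift of each coordinate of $u$ is a term pointing toward $0$ plus $O(1)$. Its absolute value therefore grows by at most $Ck$, except with probability $e^{-ck}$. Hence $|u|<3k^2$.

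*(G3).* Let $i\ge1$ and condition on the path until the clock first reaches the center of the rest arc preceding $t_i$. Except with probability $e^{-k}$, the clock stays in that arc for the next $H$ time units. Meanwhile $x$ is a Brownian motion independent of the other coordinates.

By the Fourier series of the heat kernel, the density of each $x_l$ relative to the uniform law is then at most $1+2\sum_{q\ge1}e^{-2q^2}<3/2$. The shift $x_l\mapsto x_l+2\pi Y$ preserves $\mu_0$ and flips the $l$th bit of the label. So a uniform $x$ gives each label probability at most $2^{-k}$. The probability of repeating an earlier label is thus at most $i(3/4)^k+e^{-k}$.

*(G4).* By (B.2), Itô's formula and $0\le\psi\le1$,
$$\log Z_i(\lambda)\ge\log\frac{p_\lambda(\text{end of }\mathcal W_i)}{p_\lambda(\text{start of }\mathcal W_i)}-\int_{\mathcal W_i}(1-\psi)\nabla\log p_\lambda\cdot dW.\tag{B.6}$$
By (B.4), the denominator is $|\Lambda|^{-1}(1+O(e^{-k/2}))$, and the integrand is $O(e^{-k/2})$ when $\tau\le k$.

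Let $\Phi=\sum_{\lambda\ne\lambda'}\sqrt{p_\lambda p_{\lambda'}}$, and measure $t$ from the midpoint of the window. By (B.2) and (B.4), $e^{ct}\Phi$ is a supermartingale on the second half of the window. The maximal inequality shows that, except with probability $e^{-ck}$, we have $\Phi\le e^{-ck}$ for all $k-1\le t\le3k$.

By continuity, one value $\lambda^*$ has $p_{\lambda^*}\ge1-e^{-ck}$ at all these times, which include all times with $\tau\ge k$. Since $|\nabla\log p_\lambda|\le C(1-p_\lambda)$, the integrand in (B.6) for $\lambda^*$ is at most $e^{-c'k}$ throughout the window, for some $c'>0$.

For each fixed $\lambda$, the stochastic integral with its integrand truncated at $e^{-c'k}$ has variance at most $6ke^{-2c'k}$. Chebyshev's inequality and a union bound over $\Lambda$ make all these integrals at most $e^{-c'k/2}$, except with probability $e^{-ck}$. For $\lambda^*$ the truncation has no effect. Thus $Z_i(\lambda^*)\ge|\Lambda|(1-e^{-ck})$, which gives (G4).

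*Conclusion.* Take $T=e^{c_1k}$ with $c_1$ small. Then (G1)–(G4) hold for all $i\le T$, except with probability $e^{-ck}$. Let $T^*\le T+6k$ be the larger of $T$ and the end of the last window begun by time $T$. It is a stopping time.

On the good event, the drifts differ along the path only inside the windows. Girsanov's theorem and (B.5) give, at time $T^*$,
$$\frac{dP_\xi}{dP_0}=\prod_iZ_i(\xi(\kappa_i)),$$
with the product over completed windows. The labels are distinct, so for uniform $\xi$ the values $\xi(\kappa_i)$ are independent and uniform. By (G4),
$$\operatorname{avg}\frac{dP_\xi}{dP_0}\ge(1-e^{-ck})^{T+1}.$$
The total variation distance is the $P_0$-expectation of $(1-\operatorname{avg}dP_\xi/dP_0)_+$, so it is at most $e^{-ck}$.

Finally, discard the interval $[0,T/2]$. By part 1, each remaining path law is within $e^{-k}$ of its stationary version. ∎

The same argument, applied to the state at time $T$, gives
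$$\rho_0\big(|\tau|\le k\text{ and the state is not regular}\big)\le e^{-ck}.\tag{B.7}$$

### B.5 The value function

Let $V=\varphi((\tau-\tau_0)/2)\,y\,\varphi(y)$. It is supported in $\Omega$ and satisfies $|\partial_wV|\le C/M$.

**Proof of part 3.** The pointwise bounds follow from the formulas. Fix any one of the drifts.

Choose a smooth periodic $F(\tau)$ with $F'=\varphi((\tau-\tau_0)/4)^2$ outside $I$ and $|F''|\le C/H^2$ on $I$. On $I$ the clock has no drift, so the generator satisfies $\mathcal LF\ge-C/T_{\rm mix}$. Outside $I$ we have $|F''|\le C\sqrt{F'}$, so
$$\mathcal LF\ge\tfrac12F'-CM^{-2}\sqrt{F'}\ge\tfrac14F'-CM^{-4}.$$
Since $\mathbb E\,\mathcal LF=0$, it follows that $\rho(|\tau-\tau_0|\le4)\le C/T_{\rm mix}$.

For the lower bound, the clock reaches $-3H$ modulo $20H$ by time $T_{\rm mix}$ with probability at least $c$. The proofs of (G1) and (G2) apply from that moment, under any of the drifts.

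In the first half of the ensuing window, $y$ starts in $[-3k^2,3k^2]$ and has drift $-\alpha y+O(1)$ with $\alpha\ge1/3$. Measure time from the midpoint of the window. A second moment bound gives $|y|\le C$ at time $\tau_0-1$ with probability at least $1/2$.

The drift of $y$ is bounded when $y$ is bounded. By Girsanov's theorem, with probability at least $c$ we then have $|y|\le1$ throughout $[\tau_0,\tau_0+1]$. On this event and (G1), $\partial_yV=1$ during that interval. By stationarity,
$$\mathbb E|\nabla V|^2=\frac1{2T_{\rm mix}}\,\mathbb E\int_0^{2T_{\rm mix}}|\nabla V|^2dt\ge\frac c{T_{\rm mix}}.\qquad∎$$

**Proof of part 4.** At regular states in $\Omega$, the $yy$ entry of $\nabla\mu_0$ is $\beta+O(1/k)$, and that of $\nabla\mu_\xi$ is $-\alpha+O(1/k)$.

Irregular states contribute $o(\mathcal D)$ to the averages below, by (B.7) and part 2. Terms containing $\partial_wV$ also contribute $o(\mathcal D)$, by part 3. Lemma B.2 and part 2 therefore give
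$$\mathbb E_0[\nabla V^\top\nabla\mu_0\nabla V]\ge(1-8\eta)\mathcal D,\qquad \operatorname{avg}\mathbb E_\xi[\nabla V^\top\nabla\mu_\xi\nabla V]\le-(1-2\eta)\mathcal D.\tag{B.8}$$

Let $P^0_h,P^\xi_h$ be the transition operators at time $h$. Two applications of Dynkin's formula give
$$P_h^\xi V-P_h^0V=hf_\xi+O(k^Ch^2).\tag{B.9}$$
Apply Lemma 3.1 with step $h$ and $j(s,s')=V(s')-P^0_hV(s)$. This yields
$$h^{-2}\mathbb E_0\hat F_0=\mathbb E_0[\nabla V^\top\nabla\mu_0\nabla V]+O(k^C\sqrt h),$$
$$h^{-2}\mathbb E_\xi\hat F_0=\mathbb E_\xi[f_\xi^2+\nabla V^\top\nabla\mu_\xi\nabla V]+O(k^C\sqrt h).$$
Since $\hat F_0$ is a bounded function of the path, part 2 gives $|\operatorname{avg}\mathbb E_\xi\hat F_0-\mathbb E_0\hat F_0|\le Ce^{-ck}$. Take $h$ to be a sufficiently high fixed power of $1/k$, so that all errors are $o(\mathcal D)$. Subtracting and using (B.8) proves part 4. ∎

## C Proof of Theorem 3.2(b) and Corollary 3.4

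We use the drifts of Theorem B.1 and the constants of Appendix B. Assume that $\epsilon$ is at most a sufficiently high fixed power of $1/k$, and that $n\epsilon\le e^{ck}$. Take the reward
$$r(s)=V(s)-\gamma P_\epsilon^0V(s).$$
Then $V$ is the exact value function under $\mu_0$.

**Proof of Theorem 3.2(b).** Take $Q=V$, so that $J_0=0$. By (B.9) and Theorem B.1,
$$J_\xi\le C\epsilon^2,\qquad \operatorname{avg}J_\xi\ge(2-12\eta)\gamma^2\epsilon^2\mathcal D,$$
$$\mathcal E_0=\gamma^2\mathcal D,\qquad \operatorname{avg}\mathcal E_\xi=\gamma^2\mathcal D+O(e^{-ck}).$$
Suppose $\mathbb E|\hat J-J|\le A\epsilon^2\mathcal E$ for all these drifts. Clipping $\hat J$ to $[0,C\epsilon^2]$ does not increase its error. By part 2 of Theorem B.1,
$$\operatorname{avg}J_\xi\le\operatorname{avg}\mathbb E_\xi|\hat J-J_\xi|+\mathbb E_0\hat J+C\epsilon^2e^{-ck}\le A\epsilon^2\big(2\gamma^2\mathcal D+Ce^{-ck}\big)+C\epsilon^2e^{-ck}.$$
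Since $\mathcal D\ge c/T_{\rm mix}$, we get $A\ge1-7\eta$ for large $k$.

For general $\sigma$ and $L$, put $\varrho=L/(1+5\eta)$ and replace $s(t)$ by $\sigma\varrho^{-1/2}s(\varrho t)$. The new process has noise $\sigma$ and an $L$-Lipschitz drift. Its step $\epsilon$ corresponds to the old step $\varrho\epsilon$, and $\mathcal E$ is multiplied by $\varrho$. The lower bound becomes
$$\frac{1-7\eta}{1+5\eta}\,L\epsilon^2\mathcal E .$$

Since $T_{\rm mix}=256k^{52}$, the choice $k=\lfloor K^{1/53}\rfloor$ puts all these problems in $\mathcal P(K)$ for large $K$. The admissible horizon then exceeds $\exp(K^{1/54})$. As $\eta$ was arbitrary, the result follows. ∎

**Proof of Corollary 3.4.** Fix $\eta=0.01$ and work in the units of Appendix B, where $\gamma=e^{-\epsilon/\varrho}$. Constants may now depend on $L$. Put $E=\epsilon^2/T_{\rm mix}$.

The residual of $\theta V$ is $(1-\theta)r+\theta\delta_\xi$. Writing $\mathcal L_0$ for the generator of $\mu_0$, we have
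$$r=\epsilon(V/\varrho-\mathcal L_0V)+O(k^C\epsilon^2),\qquad \delta_\xi=\epsilon f_\xi+O(k^C\epsilon^2).$$
By part 3 of Theorem B.1, the coefficients of $J_0(\theta)$ and of every $J_\xi(\theta)$ are at most $CE$ in absolute value.

Stationarity gives $\mathbb E_0[V(V/\varrho-\mathcal L_0V)]\ge\mathcal D/2$, while $\mathbb E_0V^2\le C\mathcal D$. By the Cauchy–Schwarz inequality, $A_0:=\mathbb E_0r^2\ge cE$. Part 4 gives $A_1:=\operatorname{avg}\mathbb E_\xi\delta_\xi^2\ge cE$.

The averaged cross term is negligible. Indeed, the path statistic $r(s(0))\,[V(s(h))-P_h^0V(s(0))]$ has mean zero under $\mu_0$ and is bounded by $C\epsilon$. Part 2 and (B.9) give
$$|\operatorname{avg}\mathbb E_\xi[rf_\xi]|\le C\epsilon\,(e^{-ck}/h+k^Ch).$$
Taking $h$ to be a high power of $1/k$, we obtain
$$J_0(\theta)=A_0(1-\theta)^2,\qquad \operatorname{avg}J_\xi(\theta)=A_0(1-\theta)^2+A_1\theta^2+o(E).$$
At $\theta^*=A_0/(A_0+A_1)$, this gives $\operatorname{avg}[J_\xi(1)-J_\xi(\theta^*)]\ge cE$.

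Let $c'>0$ be a small constant. If $\mathbb E_0|1-\hat\theta|\ge c'$, the excess loss under $\mu_0$ is at least $c'^2A_0$. Otherwise, part 2 gives $\operatorname{avg}\mathbb E_\xi|1-\hat\theta|\le2c'$. Since $|J_\xi(\hat\theta)-J_\xi(1)|\le CE|1-\hat\theta|$, the average excess loss under the $\mu_\xi$ is then at least $(c-2Cc')E$.

In either case some drift has excess loss at least $cE$. Finally, $J(0)\le CE$ and $T_{\rm mix}\le K$. ∎
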